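# Empirical likelihood based posterior expectation: a short proof of the skewness expansion without Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Vexler, Tao and Hutson showed that the empirical likelihood (EL) posterior expectation of a mean equals its normal-likelihood counterpart plus a skewness correction, with error $O_p(n^{-3/2+\varepsilon})$. We give a short, self-contained proof. The EL ratio is enclosed between two explicit products whose logarithms agree to third order. This gives one deterministic approximation, valid on the whole real line, which is then integrated against the prior. We assume independent, identically distributed, nondegenerate observations with a finite fourth moment, and a prior density that is positive and Lipschitz at the true mean. Positivity is implicit in the original proof, and we show that it cannot be omitted. The error we obtain is $O_p(n^{-3/2})$.

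*Some key words:* Empirical likelihood; Euclidean likelihood; Laplace method; Posterior expectation; Weak duality.

## 1. INTRODUCTION

Lazar (2003) studied Bayesian inference in which the EL of Owen (1988) takes the place of a parametric likelihood. Vexler et al. (2014) considered the resulting posterior expectation. Their main result, Proposition 1, is an expansion of this estimator that parallels the parametric expansions of Johnson (1970) and Tierney & Kadane (1986). Related higher-order results for EL posteriors are given by Fang & Mukerjee (2006), Zhong & Ghosh (2016) and Turbatu (2017).

The difficulty is that the EL has no closed form. It is usually analyzed through a Lagrange multiplier, which is itself defined implicitly. This is the route to the classical expansion of the log EL ratio (DiCiccio et al. 1991), to the finite-sample inequalities of Peng & Schick (2013, §5), and to the recent third-order expansion of Shen & Xu (2026). Vexler et al. (2014) first prove that the EL is unimodal, and then locate and expand the multiplier at the ends of a shrinking interval. They next differentiate the multiplier three times, bound the last derivative uniformly on that interval, and apply the Laplace method.

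In this note we avoid solving the optimization problem. One explicit choice of weights bounds the EL from below, and the inequality $\log x\le x-1$ bounds it from above. Both devices are known. The weights are those of Euclidean likelihood (Owen 1991, 2001). The upper bound is a form of weak duality (Mykland 1995, Owen 2001), and evaluating the dual at a trial point is familiar in the bandit literature (e.g., Gupta et al. 2026). Our observation is that the two bounds agree through the cubic term, which is the accuracy required, and that the upper bound also controls the tails. We are not aware of an earlier proof of the posterior expansion along these lines.

Section 2 states the approximation to the EL and the main result. Section 3 extends the result to smooth functions of the mean, and Section 4 compares the argument with the original one. Complete proofs are in the Appendix.

## 2. NONPARAMETRIC POSTERIOR EXPECTATION OF THE MEAN

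Let $X_1,\ldots,X_n$ be independent and identically distributed, with mean $\mu$ and positive variance, and let $\pi$ be a fixed prior probability density. Write

$$\bar X=\frac1n\sum_{i=1}^nX_i,\qquad \sigma_n^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2,\qquad M_n^3=\frac1n\sum_{i=1}^n(X_i-\bar X)^3 .$$

We work on the event $\sigma_n>0$, whose probability tends to one. The EL ratio for the mean is

$$ELR(\theta)=\max\Big\{\prod_{i=1}^n np_i:\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iX_i=\theta\Big\}.$$

It is set to zero when the constraints cannot be met, that is, outside $(\min X_i,\max X_i)$. The EL posterior expectation and its normal-likelihood counterpart are

$$\hat\theta=\frac{\int\theta\,ELR(\theta)\pi(\theta)\,d\theta}{\int ELR(\theta)\pi(\theta)\,d\theta},\qquad
\tilde\theta=\frac{\int\theta\exp\{-n(\bar X-\theta)^2/(2\sigma_n^2)\}\pi(\theta)\,d\theta}{\int\exp\{-n(\bar X-\theta)^2/(2\sigma_n^2)\}\pi(\theta)\,d\theta}. \tag{1}$$

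All integrals are over the real line.

To standardize the problem, put

$$h=\frac{\sigma_n}{n^{1/2}},\qquad a_i=\frac{X_i-\bar X}{nh},\qquad \gamma=\sum_{i=1}^na_i^3,\qquad \delta=\Big(\sum_{i=1}^na_i^4\Big)^{1/2}.$$

Then $\sum a_i=0$, $\sum a_i^2=1$ and $h\gamma=M_n^3/(\sigma_n^2n)$. With $w_i=np_i$, the function $R(z)=ELR(\bar X+hz)$ takes the form

$$R(z)=\max\Big\{\prod_{i=1}^nw_i:\ w_i>0,\ \sum_{i=1}^nw_i=n,\ \sum_{i=1}^nw_ia_i=z\Big\}. \tag{2}$$

The argument rests on the bounds

$$\prod_{i=1}^n(1+za_i)\ \le\ R(z)\ \le\ e^{-uz}\prod_{i=1}^n(1-ua_i)^{-1}. \tag{3}$$

The first holds when $\max|za_i|<1$. The second holds for every $z$ when $\max|ua_i|<1$. Taking $u=z$ in the center and $u=\pm1/2$ in the tails leads to the following non-asymptotic result.

LEMMA 1. *There is an absolute constant $C$ such that, for every sample with $\sigma_n>0$ and every real $z$,*

$$\big|R(z)-e^{-z^2/2}(1+\gamma z^3/3)\big|\le C\delta^2e^{-|z|/4}. \tag{4}$$

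Integrating (4) against the prior gives the main result.

PROPOSITION 1. *Assume that $E|X_1|^4<\infty$, $\operatorname{var}(X_1)>0$, $\pi(\mu)>0$, and $\pi(\theta)-\pi(\mu)=O(|\theta-\mu|)$ as $\theta\to\mu$. Then, as $n\to\infty$,*

$$\hat\theta=\tilde\theta+\frac{M_n^3}{\sigma_n^2\,n}+O_p(n^{-3/2}).$$

*Remark 1.* Proposition 1 of Vexler et al. (2014) has the larger remainder $O_p(n^{-3/2+\varepsilon})$, for all $\varepsilon>0$. It assumes that $E|X_1|^4<\infty$, that $\int|\theta|\pi(\theta)\,d\theta<\infty$, and that $\pi$ is twice continuously differentiable near $\bar X$. The neighborhood used in their proof contains $\mu$ with probability tending to one, so their smoothness condition implies ours. We do not need the moment condition on the prior.

*Remark 2.* The two positivity conditions are not listed in the original statement, whose proof divides by $\sigma_n^2$ and cancels $\pi(\bar X)$. Positive variance is needed for (1) to be defined. The condition $\pi(\mu)>0$ cannot be dropped either. Let $\phi$ be the standard normal density and take the smooth prior $\pi(\theta)=(\theta-\mu)^2\phi(\theta-\mu)$. Under the same conditions on $X_1$, we show in the Appendix that

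$$\hat\theta=\tilde\theta+\Big\{1+\frac4{(1+\xi^2)^2}\Big\}\frac{M_n^3}{\sigma_n^2\,n}+O_p(n^{-3/2}),\qquad \xi=\frac{\bar X-\mu}{h}=O_p(1). \tag{5}$$

The additional term has exact order $n^{-1}$ whenever $E(X_1-\mu)^3\ne0$.

For a $N(\mu_\pi,\sigma_\pi^2)$ prior, completing the square gives $\tilde\theta=(\mu_\pi\sigma_n^2+n\sigma_\pi^2\bar X)/(\sigma_n^2+n\sigma_\pi^2)$, which recovers Corollary 1 of Vexler et al. (2014). An explicit form is also available for other smooth priors.

COROLLARY 1. *Under the conditions of Proposition 1, if $\pi$ is twice continuously differentiable near $\mu$, then*

$$\hat\theta=\bar X+\frac{\sigma_n^2}{n}\,\frac{\pi'(\bar X)}{\pi(\bar X)}+\frac{M_n^3}{\sigma_n^2\,n}+O_p(n^{-3/2}).$$

This contains their Corollary 2. That formula has $n-\sigma_n^2(\log\pi)''(\bar X)$ in place of $n$ in the second term, which changes the term by $O_p(n^{-2})$.

## 3. NONPARAMETRIC POSTERIOR EXPECTATIONS OF FUNCTIONS OF THE MEAN

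For a function $D$, define $\hat D$ and $\tilde D$ by replacing the leading factor $\theta$ in the numerators of (1) with $D(\theta)$. The next result is the corresponding version of Proposition 2 of Vexler et al. (2014). It does not require $D$ to be positive.

PROPOSITION 2. *Under the conditions of Proposition 1, let $D$ be twice continuously differentiable near $\mu$, with $\int|D(\theta)|\pi(\theta)\,d\theta<\infty$. Then*

$$\hat D=\tilde D+\frac{D'(\bar X)M_n^3}{\sigma_n^2\,n}+O_p(n^{-3/2}).$$

## 4. DISCUSSION

The two inequalities in (3), each proved in one line, replace the unimodality lemma, the localization and expansion of the multiplier, and its three implicit derivatives. Because (4) holds for all $z$, there is no shrinking interval whose width has to be tuned, and so no $\varepsilon$ in the remainder. Because (4) is deterministic, no uniform stochastic expansion is needed, nor any rate for the largest observation. Probability enters only through the orders of $\bar X-\mu$, $\sigma_n$ and the fourth sample moment.

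We have treated the EL for a scalar mean. The further statements of Vexler et al. (2014) on general estimating equations, several parameters and estimated priors concern other estimators and are not considered here.

## APPENDIX

The first two proofs make up the entire proof of the main result.

### *Proof of Lemma 1*

If $\max|za_i|<1$, the weights $w_i=1+za_i$ are feasible in (2), which gives the lower bound in (3). For any feasible weights and $\max|ua_i|<1$, the inequality $\log x\le x-1$ gives

$$\sum_{i=1}^n\log\{w_i(1-ua_i)\}\le\sum_{i=1}^n\{w_i(1-ua_i)-1\}=-uz .$$

This is the upper bound in (3), which is trivial if there are no feasible weights.

Let $m=\max|a_i|$. The Cauchy–Schwarz inequality and $\sum a_i^2=1$ show that

$$|\gamma|\le\delta\le m\le1,\qquad m^4\le\delta^2 .$$

For $|x|\le1/2$,

$$\log(1+x)=x-\frac{x^2}2+\frac{x^3}3-\int_0^x\frac{t^3}{1+t}\,dt\ \ge\ x-\frac{x^2}2+\frac{x^3}3-\frac{x^4}2 .$$

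Applying this to each factor in (3), we obtain

$$\log R(z)\ge-\frac{z^2}2+\frac{\gamma z^3}3-\frac{\delta^2z^4}2\qquad(m|z|\le1/2), \tag{A1}$$

$$\log R(z)\le-uz+\frac{u^2}2+\frac{\gamma u^3}3+\frac{\delta^2u^4}2\qquad(m|u|\le1/2). \tag{A2}$$

Suppose first that $m|z|\le1/2$, and write $R(z)=e^{-z^2/2+y}$. Then (A1) and (A2) with $u=z$ give $|y-\gamma z^3/3|\le\delta^2z^4/2$. Since $|\gamma|\le\delta$ and $\delta|z|\le1/2$, it follows that $|y|\le2\delta|z|^3/3\le z^2/3$. By the inequality $|e^y-1-y|\le y^2e^{|y|}$, the left side of (4) is at most

$$\delta^2(z^4+z^6)e^{-z^2/6}.$$

Suppose next that $m|z|>1/2$, so that $16\delta^2z^4>1$. Taking $u=\operatorname{sign}(z)/2$ in (A2) gives $\log R(z)\le1-|z|/2$. Hence the left side of (4) is at most

$$16\delta^2z^4\{e^{1-|z|/2}+(1+|z|^3)e^{-z^2/2}\}.$$

Both expressions are bounded by an absolute constant times $\delta^2e^{-|z|/4}$. ∎

### *Proof of Proposition 1*

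By the law of large numbers and Chebyshev's inequality, $h$, $\delta$, $\gamma$ and $\bar X-\mu$ are all $O_p(n^{-1/2})$. Put $q(z)=\pi(\bar X+hz)$ and

$$A_k=\int z^kR(z)q(z)\,dz,\qquad B_k=\int z^ke^{-z^2/2}q(z)\,dz,$$

so that $\hat\theta-\tilde\theta=h(A_1/A_0-B_1/B_0)$.

Choose $\eta>0$ and $L\ge\pi(\mu)/\eta$ such that $|\pi(\theta)-\pi(\mu)|\le L|\theta-\mu|$ for $|\theta-\mu|\le\eta$. Then, for all $\theta$,

$$|\pi(\theta)-\pi(\mu)|\le L|\theta-\mu|+\pi(\theta)I(|\theta-\mu|>\eta).$$

With probability tending to one $|\bar X-\mu|\le\eta/2$, and then the indicator vanishes at $\theta=\bar X+hz$ unless $|z|>\eta/(2h)$. Since $\int q(z)\,dz=1/h$,

$$\int e^{-|z|/5}|q(z)-\pi(\mu)|\,dz\le L(10|\bar X-\mu|+50h)+h^{-1}e^{-\eta/(10h)}=O_p(n^{-1/2}). \tag{A3}$$

Let $Z$ be standard normal and $c=\pi(\mu)\int e^{-z^2/2}dz>0$. By (A3), $B_k=cE(Z^k)+O_p(n^{-1/2})$ for each $k$. In particular, $B_3$ and $B_4-3B_0$ are $O_p(n^{-1/2})$.

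The bound (A3) also gives $\int e^{-|z|/5}q(z)\,dz=O_p(1)$. Integrating (4) against $|z|^kq(z)$ therefore yields

$$A_k=B_k+\gamma B_{k+3}/3+O_p(n^{-1})\qquad(k=0,1). \tag{A4}$$

Thus $A_0=B_0+O_p(n^{-1})$ and $A_1=B_1+\gamma B_0+O_p(n^{-1})$. As $B_0\to c>0$ in probability,

$$A_1/A_0-B_1/B_0=\gamma+O_p(n^{-1}).$$

Multiplying by $h$ and recalling that $h\gamma=M_n^3/(\sigma_n^2n)$ completes the proof. ∎

### *Proof of (5)*

Multiplying $q$ by a factor free of $z$ does not change $A_1/A_0$ or $B_1/B_0$. We may therefore take $q(z)=(z+\xi)^2\phi\{h(z+\xi)\}$. This is at most $(z+\xi)^2$, so (A4) still follows from Lemma 1.

Moreover, $q(z)$ differs from $\phi(0)(z+\xi)^2$ by at most $h^2(z+\xi)^4$. Hence, up to $O_p(n^{-1})$,

$$B_0=1+\xi^2,\qquad B_1=2\xi,\qquad B_3=6\xi,\qquad B_4=15+3\xi^2 .$$

By (A4),

$$\frac{A_1}{A_0}-\frac{B_1}{B_0}=\gamma\,\frac{B_0B_4-B_1B_3}{3B_0^2}+O_p(n^{-1})=\gamma\Big\{1+\frac4{(1+\xi^2)^2}\Big\}+O_p(n^{-1}).$$

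Multiplication by $h$ gives (5). ∎

### *Proof of Corollary 1*

Let $f$ be twice continuously differentiable on $[\mu-2\eta,\mu+2\eta]$ for some $\eta>0$, and put $r_f(z)=f(\bar X+hz)-f(\bar X)-hzf'(\bar X)$. There is a constant $K$ such that, when $|\bar X-\mu|\le\eta$,

$$|r_f(z)|\le Kh^2z^2+|f(\bar X+hz)|\,I(h|z|>\eta). \tag{A5}$$

For $h|z|\le\eta$ this is Taylor's theorem. For $h|z|>\eta$ it follows from the boundedness of $f(\bar X)$ and $f'(\bar X)$.

Take $f=\pi$ and integrate against $(1+|z|)e^{-z^2/2}$. The first term in (A5) contributes $O_p(n^{-1})$, and the second is exponentially small, as in (A3). With $c_0=\int e^{-z^2/2}dz$, we obtain

$$B_0=c_0\pi(\bar X)+O_p(n^{-1}),\qquad B_1=c_0h\pi'(\bar X)+O_p(n^{-1}).$$

Substituting these into $\tilde\theta=\bar X+hB_1/B_0$ and applying Proposition 1 proves the claim. ∎

### *Proof of Proposition 2*

Subtracting from $D$ its tangent line at $\bar X$ gives

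$$\hat D-\tilde D=D'(\bar X)(\hat\theta-\tilde\theta)+\int r_D(z)\Big\{\frac{R(z)}{A_0}-\frac{e^{-z^2/2}}{B_0}\Big\}q(z)\,dz. \tag{A6}$$

By Lemma 1 and the estimates of $A_0$ and $B_0$ in the proof of Proposition 1, the expression in braces is $O_p(n^{-1/2})e^{-|z|/4}$, uniformly in $z$. By (A5) and (A3),

$$\int|r_D(z)|e^{-|z|/4}q(z)\,dz\le Kh^2\int z^2e^{-|z|/4}q(z)\,dz+h^{-1}e^{-\eta/(4h)}\int|D(\theta)|\pi(\theta)\,d\theta=O_p(n^{-1}).$$

The integral in (A6) is therefore $O_p(n^{-3/2})$, and Proposition 1 applies to the first term. ∎
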